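# The Memory–Query Trade-off for Convex Optimization with a Dual Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of $m$ strongly convex functions on $\mathbb R^n$ that are accessible only through their Fenchel conjugates. Accelerated dual methods for this problem store a dual vector for every function. We prove that this storage is necessary and quantify the cost of reducing it. Let $K=M^2/(\mu\varepsilon)$, where $M$ is the Lipschitz parameter, $\mu$ the strong convexity parameter and $\varepsilon$ the accuracy. In high dimension and for $m\le K/\ln^4K$, the optimal number of oracle calls for randomized algorithms with $S$ bits of memory is
$$\widetilde\Theta\Big(m\sqrt K+\sqrt m\,K\,e^{-\Theta(S/(mn))}\Big).$$
Thus the rate $\varepsilon^{-1/2}$ deteriorates to $\varepsilon^{-1}$ even when a constant number of bits is available for every coordinate of every dual vector. The same law holds for smooth functions, with the condition number in place of $K$. For expectation minimization with a dual oracle, we show that the complexity is $\widetilde\Theta(K^{3/2})$ and that a one-pass method attains it.

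## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}F(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where each $f_i$ is strongly convex and is given by a *dual oracle*. For a vector $y$, this oracle returns
$$f_i^*(y)=\max_x\{\langle y,x\rangle-f_i(x)\}\quad\text{and}\quad \nabla f_i^*(y)=\arg\max_x\{\langle y,x\rangle-f_i(x)\}.$$
It underlies the dual approach to decentralized optimization [1, 2, 3, 4]. For non-smooth functions it reduces the number of calls per function from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$.

Gorbunov, Dvinskikh and Gasnikov [1] connect this approach with memory. They obtain (1) as the sample average approximation (SAA) of an expectation, with a sample that may not fit on one machine. Their method keeps dual variables for every summand, so a machine holding many summands emulates one virtual node for each. Comparing upper bounds for Wasserstein barycenters, they conclude that this scheme is preferable to stochastic approximation (SA); see also [5].

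Two questions arise. Is a separate state for every summand needed for dual acceleration? Does revisiting samples reduce the number of dual oracle calls needed to minimize an expectation?

For primal oracles no such state is needed. Katyusha [7, 8] stores a constant number of vectors and, up to logarithms, matches lower bounds that hold with unlimited memory, even for proximal oracles [6]. We show that the dual oracle behaves differently.

Memory lower bounds for convex optimization were asked for in [9] and first proved by Marsden, Sharan, Sidford and Valiant [10]. They were strengthened in [11, 12, 13]. These results compare subgradient and cutting-plane methods and require the accuracy to shrink with the dimension. Ours holds for a fixed accuracy in all sufficiently large dimensions. Ryu [15] and Malitsky and Tam [16] bound the number of stored vectors for an algebraically restricted class of splitting methods. Pan et al. [14] study the memory needed to warm-start projected gradient descent on a parametric family. We know of no earlier memory lower bound for (1) with a dual oracle.

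### 1.1 Contributions

- **A lower bound for every memory budget.** It holds for all randomized algorithms, with no span assumption and no bound on the queries (Theorem 5.5). Its main ingredient is a matrix–vector lower bound with success probability exponentially small in the dimension.
- **A method for every memory budget.** A quantized accelerated augmented Lagrangian method gains a factor $k$ in oracle calls from $O(mn\ln k)$ additional bits (Theorem 4.2). This matches the lower bound up to logarithmic factors and the constant in the exponent.
- **Consequences for distributed and stochastic problems.** At high accuracy, accelerated dual methods need $\Omega(mn\ln K)$ bits in total, on any network (Corollary 6.1). For expectation minimization, SAA has no polynomial advantage over SA in dual oracle calls (Theorem 8.1).

### 1.2 Outline of the Paper

Section 2 fixes the model and Section 3 states the main theorem. Sections 4 and 5 give the method and the hard instance. Section 6 treats networks, Section 7 discusses the results, and Section 8 compares SA with SAA. Longer proofs and the quoted results are in the appendix.

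## 2 Notation and Definitions

The norm $\|\cdot\|$ is Euclidean, $\|v\|_A^2=\langle v,Av\rangle$, and $t_+=\max\{t,0\}$. For $\mathbf y=(y_1,\dots,y_m)$ we put $\|\mathbf y\|_m^2=\frac1m\sum_i\|y_i\|^2$. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. A tilde on $O$ or $\Theta$ hides powers of $\ln K$. Throughout, $K$ exceeds a sufficiently large absolute constant.

**Definition 2.1 (problem classes).** The goal is to find $\hat x$ with $F(\hat x)-F^*\le\varepsilon$.

- In the *non-smooth problem*, $f_i=h_i+\frac\mu2\|\cdot\|^2$, where $h_i$ is convex and $M$-Lipschitz. We set $K=M^2/(\mu\varepsilon)$.
- In the *smooth problem*, $f_i$ is $L$-smooth and $\mu$-strongly convex, $\|\nabla f_i(0)\|\le M$, $\|\nabla f_i(x^*)\|\le M$, and $\varepsilon=M^2/(9L)$. We set $K=(L/\mu-1)/9$.

By rescaling arguments and values, each problem depends on its parameters only through $m,n,K$.

**Definition 2.2 ($S$-bit algorithm, following [9, 10]).** The algorithm has a state in $\{0,1\}^S$, initially zero. It also has free access to the step number and to a read-only random string. Each query $(i,y)$ is an arbitrary measurable function of these data. The next state is a function of these data and the answer. The output is a function of the final state and the random string.

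We write $N^*(S)$ for the least number of calls with which an $S$-bit algorithm solves every instance with probability at least $2/3$.

## 3 Optimal Bounds for the Dual Oracle

**Theorem 3.1.** There are absolute constants $c_0,C_0>0$ with the following property. If $8\le m\le K/\ln^4K$, $n\ge K^{10}$ and $S\ge C_0n\ln K$, then for both problems
$$c_0\left(\frac{m\sqrt K}{\sqrt{\ln K}}+\frac{\sqrt m\,K}{\ln^2K}\,e^{-300S/(mn)}\right)\le N^*(S)\le C_0\ln^3K\left(m\sqrt K+\sqrt m\,K\,e^{-c_0S/(mn)}\right).$$

Between $C_0n\ln K$ and $mn$ bits, additional memory saves at most logarithmic factors. Beyond that point the cost falls exponentially in the number of bits per dual coordinate, until it reaches $m\sqrt K$. Table 1 compares the oracles.

| Oracle | Memory | Total number of calls | Source |
|---|---|---|---|
| subgradient | $O(1)$ vectors | $O(K)$ | [23] |
| proximal, arbitrary step | $O(1)$ vectors | $\widetilde\Theta(\sqrt{mK})$ | [6] |
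| dual | $O(m)$ vectors | $\widetilde\Theta(m\sqrt K)$ | upper bound: [1, 3]; lower bound: Theorem 3.1 |
| dual | $C_0n\ln K$ to $mn$ bits | $\widetilde\Theta(\sqrt m\,K)$ | Theorem 3.1 |

*Table 1. The non-smooth problem with $m\le K/\ln^4K$.*

The two problems are linked by smoothing. Let $f^\eta(x)=\min_{x'}\{f(x')+\|x-x'\|^2/(2\eta)\}$.

**Lemma 3.2.** Take a non-smooth instance with $M=\mu=1$, and let $\eta=1/(9K)$. The functions $f_i^\eta$ form a smooth instance with
$$L=1/\eta,\qquad \mu=1/(1+\eta),\qquad M=3,\qquad\varepsilon=\eta.\tag{2}$$
Its minimizer has norm at most $2$. One call to its oracle costs one call to the original oracle, and its solutions solve the original instance.

*Proof.* The identity $(f_i^\eta)^*=f_i^*+\frac\eta2\|\cdot\|^2$ gives the oracle and the values of $L$ and $\mu$. Subgradients of $f_i$ at $x$ have norm at most $1+\|x\|$. By (A.1), so does $\nabla f_i^\eta(x)$. Hence the minimizer of $F^\eta=\frac1m\sum_if_i^\eta$ has norm at most $1+\eta\le2$, and $M=3$ is valid.

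An $\eta$-minimizer $\hat x$ of $F^\eta$ has norm at most $3$. Therefore (A.1) gives $F(\hat x)\le F^\eta(\hat x)+8\eta\le F^*+9\eta$. ∎

It thus suffices to prove the upper bound for the smooth problem and the lower bound for the non-smooth one. Theorem 3.1 follows from Theorem 5.5 and from Theorem 4.2 with $k=\min\{\sqrt{K/m},\,e^{c_0S/(mn)}\}$.

## 4 Dual Approach with Limited Memory: Upper Bound

Rescale the smooth problem so that (2) holds. We apply the accelerated proximal point method [20] to its dual, which gives an augmented Lagrangian method [21]. The proximal parameter is chosen so that the outer problem has condition number $1+k^2$. Its iterates then need only precision $k^{-O(1)}$, however large $K$ is.

Define $\Psi(\mathbf y)=\frac1m\sum_if_i^*(y_i)$ if $\sum_iy_i=0$, and $\Psi(\mathbf y)=+\infty$ otherwise. This function is $\eta$-strongly convex in $\|\cdot\|_m$. Its minimum $-F^*$ is attained at $y_i^*=\nabla f_i(x^*)$. For $\gamma=k^2\eta$, let
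$$E(\mathbf w)=\min_{\mathbf y}\Big\{\tfrac1\gamma\Psi(\mathbf y)+\tfrac12\|\mathbf y-\mathbf w\|_m^2\Big\},$$
and let $\Pi(\mathbf w)$ attain this minimum. Then $E$ is $1$-smooth and $(1+k^2)^{-1}$-strongly convex, its minimizer is $\mathbf y^*$, and $\nabla E(\mathbf w)=\mathbf w-\Pi(\mathbf w)$.

To compute $\Pi$, we use a finite-sum problem in $\mathbb R^n$:
$$\phi_i(x;w_i)=\max_y\Big\{\langle x,y\rangle-f_i^*(y)-\tfrac\gamma2\|y-w_i\|^2\Big\},\qquad x(\mathbf w)=\arg\min_x\sum_i\phi_i(x;w_i).\tag{3}$$

**Lemma 4.1.** We have $\Pi_i(\mathbf w)=\nabla\phi_i(x(\mathbf w);w_i)$ and
$$F(x(\mathbf w))-F^*\le\tfrac12k^4\eta\,\|\mathbf w-\mathbf y^*\|_m^2.$$

*Proof.* Put $x=x(\mathbf w)$ and $y_i=\nabla\phi_i(x;w_i)$. These vectors attain the maxima in (3) and sum to zero, so $\mathbf y=\Pi(\mathbf w)$.

The points $x_i=\nabla f_i^*(y_i)$ satisfy $x-x_i=\gamma(y_i-w_i)$. Smoothness of $f_i$ at $x_i$ gives
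$$f_i(x)\le\langle y_i,x\rangle-f_i^*(y_i)+\tfrac{\gamma^2}{2\eta}\|y_i-w_i\|^2.$$
Average over $i$. Then use $-\Psi(\mathbf y)\le F^*$ and $\|\mathbf y-\mathbf w\|_m=\|\nabla E(\mathbf w)\|_m\le\|\mathbf w-\mathbf y^*\|_m$. ∎

Below, $C$ is a large absolute constant, and $\operatorname{round}$ rounds each coordinate to the grid $k^{-C}n^{-1/2}\mathbb Z$.

**Algorithm 1: Quantized Augmented Lagrangian Method (`QALM`).**

**Input:** $k\ge2$. Set $\vartheta=\sqrt{1+k^2}$ and $\mathbf y=\mathbf z=0$. Repeat the following $\lceil Ck\ln k\rceil$ times.

1. Let $\mathbf w=(\vartheta\mathbf y+\mathbf z)/(\vartheta+1)$, computed on demand.
2. Find $x\approx x(\mathbf w)$ by `L-Katyusha`. Obtain each gradient of $\phi_i$ by solving the maximization in (3) with the accelerated gradient method, started from zero.
3. For $i=1,\dots,m$, approximate $\nabla\phi_i(x;w_i)$ in the same way and store its rounding as $y_i^+$.
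4. Set $\mathbf z\leftarrow\operatorname{round}(\mathbf y+\vartheta(\mathbf y^+-\mathbf y))$ and $\mathbf y\leftarrow\mathbf y^+$.

**Output:** an approximation of $x(\mathbf y)$, computed as in step 2.

For $1\le k<2$, the method consists of a single execution of step 2 with $\gamma=0$.

**Theorem 4.2.** For every $n$ and $1\le k\le\sqrt{K/m}$, `QALM` solves the smooth problem with probability at least $2/3$. It uses $O(n\ln K+mn\ln k)$ bits and $O(k^{-1}\sqrt m\,K\ln^3K)$ oracle calls.

## 5 Dual Approach with Limited Memory: Lower Bound

The hard instance has two parts. A family of *chains* forces the algorithm to return many times to a constant fraction of the functions. Each function also carries a *lock*, which hides its chain links until the query essentially contains the solution of a linear system. These solutions are independent, and the algorithm must either store them or recompute them.

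The chains descend from [6], and hiding later terms behind a maximum goes back to [24]. A maximum of a chain and a memory-sensitive barrier is used in [10]. Our barrier is different, and we need a synchronization mechanism to prevent progress with a small cache of functions.

### 5.1 Chains

Assume $8\le m\le K/\ln^4K$ and $n\ge K^{10}$. Set
$$r=4\lfloor m/8\rfloor,\quad T=\lceil\log_2(100K)\rceil,\quad P=\Big\lfloor10^{-3}\sqrt{K/(rT^3)}\Big\rfloor,\quad J=PT,$$
$$a=\frac1{6T\sqrt P},\quad\bar x=\frac a{m(J+1)},\quad W=12aT\bar x,\quad\tau=K^{-2}.$$
Then $m/4\le r\le m/2$, $P\ge1$, $J\le\sqrt K$, $r(J+1)\le K$, and $1/K\le W=O(T/K)$.

Let $D=\lceil K^2\rceil$, $d_0=4\lfloor n/(8D)\rfloor$ and $d=Dd_0\in[n/3,n/2]$. We write points as $(u,x)\in\mathbb R^d\times\mathbb R^{n-d}$ and queries as $y=(y^u,y^x)$.

A *site* is a pair $(c,j)$ with $1\le c\le r$ and $0\le j\le J$. Give each site its own block of $\lceil K^8\rceil$ coordinates of $x$. Choose a uniformly random position in that block, and denote the corresponding coordinate by $x_{c,j}$.

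For $j\ge1$, the *link* $(c,j)$ joins the sites $(c,j-1)$ and $(c,j)$. It lies in *layer* $\lceil j/T\rceil$ and has a uniformly random *owner* in $\{1,\dots,r\}$. All choices are independent. The chains are *balanced* if no index owns more than $6T$ links in one layer.

For $i\le r$ and $1\le p\le P$, define
$$g_{i,p}(x)=a\sum_{\substack{(c,j)\text{ in layer }p\\ \text{owned by }i}}\big(x_{c,j-1}-x_{c,j}-2\tau\|x\|\big)_+,$$
$$\Omega_p(x)=12aT\Big(\max_{c,\ (p-1)T\le j\le pT}|x_{c,j}|-\tau\|x\|\Big)_+,$$
$$g_i=\sum_pg_{i,p},\qquad\tilde g_i=\max_p\Big(\sum_{p'<p}g_{i,p'}+\Omega_p\Big).$$
For balanced chains,
$$g_{i,p}\le\Omega_p\qquad\text{and hence}\qquad g_i\le\tilde g_i.\tag{4}$$

### 5.2 Locks

Fix $\Gamma\ge1$ such that
$$q=\big\lfloor e^{-\Gamma}/(46\sqrt W)\big\rfloor\ge2.\tag{5}$$
Note that $q\le\sqrt K$. With $\rho=1-1/q$ and the $D$-th roots of unity $\zeta_1,\dots,\zeta_D$, put
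$$\lambda_s=\frac{(1-\rho^2)^2}{8|1+\rho\zeta_s|^2}\in\Big[\frac1{8q^2},\frac12\Big],\qquad\Lambda=\operatorname{diag}(\lambda_1I_{d_0},\dots,\lambda_DI_{d_0}).\tag{6}$$
Let $\bar b=d^{-1/2}(1,\dots,1)$, and let $O_1,\dots,O_r$ be independent Haar orthogonal matrices. Define
$$A_i=O_i^\top\Lambda O_i,\qquad b_i=O_i^\top\bar b,\qquad H_i=(I-A_i)^{-1}-I\succeq A_i,$$
$$\mathcal E_i=\{A_ib_i+(I-A_i)^{1/2}w:\|w\|\le1\},\qquad B_i(u)=\max_{v\in\mathcal E_i}\Big\{\langle u,v-b_i\rangle-\tfrac12\|v-b_i\|_{H_i}^2\Big\}.$$
The ellipsoid $\mathcal E_i$ contains $b_i$ and lies in the ball of radius $3/2$. Thus $B_i$ is convex, $B_i\ge0$ and $B_i(0)=0$. Let
$$u_i(y)=\arg\min_u\big\{\langle b_i,u\rangle+B_i(u)+\tfrac12\|u-y^u\|^2\big\}.$$
A query $(i,y)$ with $i\le r$ *opens lock $i$* if $B_i(u_i(y))<W$.

**Lemma 5.1.** We have $u_i(y)=y^u-v$ and $B_i(u_i(y))\ge\frac12\|v-b_i\|_{A_i}^2$, where
$$v=A_ib_i+\frac{(I-A_i)y^u}{\max\{1,\|y^u\|_{I-A_i}\}}.$$

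*Proof.* Drop the index $i$. By Moreau's decomposition, $u(y)=y^u-v$, where $v$ minimizes $\frac12\|v-y^u\|^2+\frac12\|v-b\|_H^2$ over $\mathcal E$. The substitution $v=Ab+(I-A)^{1/2}w$ turns this objective into $\frac12\|w-(I-A)^{1/2}y^u\|^2$ plus a constant. This gives the formula for $v$.

The same $v$ attains the maximum defining $B(u(y))$. The maximized quadratic has Hessian $-H$ and vanishes at $b\in\mathcal E$. Its maximum is therefore at least $\frac12\|v-b\|_H^2$. ∎

### 5.3 The Hard Instance

Let $f_i=h_i+\frac12\|\cdot\|^2$. For $i>r$ take $h_i(u,x)=\|u\|$. For $i\le r$ take
$$h_i(u,x)=12aJ\tau\|x\|-\frac ar\sum_cx_{c,0}+\langle b_i,u\rangle+\max\big\{g_i(x),\ \tilde g_i(x)+B_i(u)-W\big\}.\tag{7}$$

**Lemma 5.2.** For balanced chains, each $h_i$ is convex and $10$-Lipschitz, and $F^*<-100/K$. Moreover, $F(u,x)\ge0$ whenever $|x_{c,J}|\le\tau\|x\|$ for all $c$.

Divide a run into consecutive *phases*. A phase ends as soon as $r/2$ distinct locks have been opened during it.

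**Lemma 5.3.** Fix the locks and a deterministic algorithm making at most $K^2$ calls. With probability at least $0.97$ over the chains, the chains are balanced and either the run completes $P$ phases or its output has $F\ge0$.

Say that lock $i$ is opened *early* if one of the first $q-1$ queries to $f_i$ opens it.

**Lemma 5.4.** Fix balanced chains and a deterministic algorithm. The probability, over the locks, that at least $r/4$ locks are opened early is at most $2^re^{-\Gamma mn/384}$.

Neither lemma restricts memory. We combine them by a union bound over memory states, in the manner of Borodin and Cook [19].

**Theorem 5.5.** If $8\le m\le K/\ln^4K$ and $n\ge K^{10}$, the lower bound of Theorem 3.1 holds for the non-smooth problem for every $S$. Its first term also holds with unlimited memory.

*Proof.* Take $M=10$, $\mu=1$ and $\varepsilon=100/K$. By Lemma 5.2, an output with $F\ge0$ is a failure. We may assume at most $K^2$ calls. Fix the random string.

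First take $\Gamma=1$. By Lemma 5.4, with probability at least $0.99$ fewer than $r/4$ locks are opened early. Completing the first phase then requires at least $q$ queries to each of $r/4$ functions. By Lemma 5.3, an algorithm making fewer than $rq/4$ calls receives a balanced instance and fails on it with probability at least $0.96$. Averaging over the random string gives a fixed instance on which it fails with at least that probability. Since $rq/4=\Omega(m\sqrt{K/T})$, the first term follows.

Next take $\Gamma=1+300S/(mn)$. If (5) fails, the second term is at most a constant times the first, and we are done. Otherwise, restart the algorithm from each possible pair of a step number and a state. This gives at most $K^22^S$ deterministic algorithms, all chosen independently of the locks. The probability that one of them opens $r/4$ locks early is at most
$$K^22^{S+r}e^{-\Gamma mn/384}\le K^22^re^{-mn/384}\le0.01.$$
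Outside this event, *every* completed phase contains at least $rq/4$ calls, whatever state it starts from. Applying Lemma 5.3 as before gives
$$N^*(S)\ge\frac{Prq}4=\Omega\Big(\frac{\sqrt m\,K}{T^2}\,e^{-300S/(mn)}\Big).\qquad∎$$

## 6 Applications to Decentralized Distributed Optimization

Suppose that $l$ machines share the $m$ summands. Each has $s$ bits of working memory, including its message buffers. The topology and the amount of communication are arbitrary.

**Corollary 6.1.** Let $m,n,K$ be as in Theorem 5.5. If a distributed method solves either problem with at most $\nu m\sqrt K$ dual oracle calls in total, then
$$ls\ge\frac{mn}{300}\ln\frac{c_0\sqrt{K/m}}{\nu\ln^2K}.$$

*Proof.* Order simultaneous calls arbitrarily. The network becomes a single $ls$-bit algorithm. Apply the second term of the lower bound. ∎

With an exact oracle, the methods of [1] have $\nu=\widetilde O(\sqrt\chi)$, where $\chi$ is the condition number of the network Laplacian. If $m\chi\le K^{0.99}$, every method with that oracle complexity needs $\Omega(mn\ln K)$ bits. This is the order of the storage used by $m$ virtual nodes at polynomial precision. Sketching, quantizing or sharing their variables can therefore save only a constant factor in the worst case.

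## 7 Discussion

Table 1 shows that the advantage of the dual oracle over subgradients depends on memory. With $O(m)$ vectors, the dual oracle needs fewer calls than the stochastic subgradient method when $m\ll\sqrt K$. With $O(mn)$ bits, it needs about $\sqrt m$ times as many.

The theorem also applies to splitting methods, because $\nabla f_i^*(y)=\operatorname{prox}_{h_i/\mu}(y/\mu)$ is a resolvent with a fixed step. Malitsky and Tam [16] show that $m-1$ vectors are needed by linear fixed-point schemes that evaluate each of $m$ monotone resolvents once per iteration. Theorem 3.1 allows arbitrary algorithms and gives the price of using less memory for convex minimization. Neither result implies the other.

### 7.1 Possible Extensions

- The constants in the two exponents of Theorem 3.1 do not match. The exact gain from one more bit per coordinate remains open.
- We have not tried to optimize the condition $n\ge K^{10}$.
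- The lower bound applies to stochastic and biased oracle models, since they include the exact oracle. It does not address the noise terms conjectured to be optimal in [1].

## 8 Application to Population Problems: SA vs SAA

Let $F(x)=\mathbb E f(x,\xi)$, where each $f(\cdot,\xi)$ is as in the non-smooth problem. An algorithm may draw any number of independent samples and query the dual oracle of any sample it has drawn. A *one-pass* algorithm queries only its latest sample.

**Theorem 8.1.** For $n\ge K^{10}$, every algorithm needs $\Omega(K^{3/2}/\ln^{9/2}K)$ calls, regardless of memory. For every $n$, a one-pass algorithm succeeds with $O(K)$ samples, $O(K^{3/2}\ln K)$ calls and $O(n\ln K)$ bits.

*Proof.* For the lower bound, let $\xi$ be uniform on $m=\lfloor K/\ln^4K\rfloor$ functions. A finite-sum algorithm can simulate the sampling, so the first term of Theorem 5.5 applies.

For the upper bound, note that Lemma 3.2 holds for expectations with the same proof. Apply Lemma B.3 to $F^\eta$ on the ball of radius $2$, where the sample gradients have norm at most $3$. After $N=O(K)$ steps the expected error is at most $\eta/6$.

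Each sample gradient maximizes $\langle x,y\rangle-f^*(y,\xi)-\frac\eta2\|y\|^2$. By Lemmas B.1 and C.1, it can be found to accuracy $\delta=K^{-3}$ with $O(\sqrt K\ln K)$ calls and $O(n\ln K)$ bits. Store the iterate and the running average as points of the ball, to the same accuracy.

These errors add $O(\delta)$ to each squared-distance recursion of the method and $O(N\delta)$ to its final bound. The expected error is thus at most $\eta/3$. Markov's inequality finishes the proof. ∎

SAA with about $K$ samples and an accelerated dual solver also makes $\widetilde O(K^{3/2})$ calls. It is therefore optimal, and it parallelizes well, but one pass with a few stored vectors does the same total work up to logarithms. This is a statement about the black-box model. It does not rule out gains from the special structure of optimal transport.

## References

1. E. Gorbunov, D. Dvinskikh, A. Gasnikov. Optimal decentralized distributed algorithms for stochastic convex optimization. arXiv:1911.07363.
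2. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
3. C. A. Uribe, S. Lee, A. Gasnikov, A. Nedić. A dual approach for optimal algorithms in distributed optimization over networks. arXiv:1809.00710.
4. D. Dvinskikh, A. Gasnikov. Decentralized and parallel primal and dual accelerated methods for stochastic convex programming problems. arXiv:1904.09015.
5. D. Dvinskikh. Stochastic approximation versus sample average approximation for population Wasserstein barycenters. arXiv:2001.07697.
6. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
7. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
8. D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. arXiv:1901.08689.
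9. B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
10. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.
11. M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. COLT, 2023.
12. X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS, 2023.
13. M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
14. S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769.
15. E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Mathematical Programming, 2020.
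16. Y. Malitsky, M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. Mathematical Programming, 2023.
17. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
18. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
19. A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM Journal on Computing, 1982.
20. O. Güler. New proximal point algorithms for convex minimization. SIAM Journal on Optimization, 1992.
21. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Mathematics of Operations Research, 1976.
22. A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. Foundations and Trends in Optimization, 2021.
23. S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
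24. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.
25. G. Szegő. Orthogonal Polynomials. American Mathematical Society, 1939.

## Appendix A. Basic Facts

**Moreau envelope.** If $f$ is convex and $g\in\partial f(x)$, then
$$\|\nabla f^\eta(x)\|\le\|g\|,\qquad f(x)-\tfrac\eta2\|g\|^2\le f^\eta(x)\le f(x).\tag{A.1}$$

**Square root of the gap.** If $\Phi$ is convex and $L$-smooth, then $\|\nabla\Phi\|^2\le2L(\Phi-\Phi^*)$. Hence $\sqrt{\Phi-\Phi^*}$ is $\sqrt{L/2}$-Lipschitz.

**Coding.** A list of $N$ integers with mean square at most $R^2$ occupies $O(N\ln(2+R))$ bits. This follows from a self-delimiting binary code and Jensen's inequality.

**Revealing a Haar matrix.** Suppose that a Haar orthogonal matrix $O$ is revealed through adaptively chosen products with $O$ and $O^\top$. Given the revealed isometry $O:X\to Y$, the remaining isometry $X^\perp\to Y^\perp$ is Haar distributed; see [17, Section 5.3].

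## Appendix B. Auxiliary Results

In Lemmas B.1 and B.2, $\Phi$ is $L$-smooth and $\mu$-strongly convex with minimizer $x_\Phi$, and $\kappa=L/\mu$.

**Lemma B.1 (Nesterov's method; see [22, Chapter 4]).** For any $y,z$, the step
$$w=\frac{\sqrt\kappa\,y+z}{\sqrt\kappa+1},\qquad y^+=w-\frac{\nabla\Phi(w)}L,\qquad z^+=y+\sqrt\kappa\,(y^+-y)$$
multiplies $V(y,z)=\Phi(y)-\Phi^*+\frac\mu2\|z-x_\Phi\|^2$ by at most $1-\kappa^{-1/2}$.

**Lemma B.2 (`L-Katyusha` [8]).** Let $\Phi$ be an average of $m$ convex $L$-smooth functions. The method keeps three points $y,z,w$ and the vector $\nabla\Phi(w)$. A step uses $O(1)$ component gradients in expectation, and its updates are linear in the points and gradients. The step multiplies the expectation of
$$V=v_1L\|z-x_\Phi\|^2+v_2(\Phi(y)-\Phi^*)+v_3(\Phi(w)-\Phi^*)$$
by at most $1-\Omega(1/(m+\sqrt{m\kappa}))$. The positive weights $v_j$, their inverses, and the update coefficients (with gradients divided by $L$) are bounded by polynomials in $m$ and $\kappa$.

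**Lemma B.3 ([23]).** Apply projected stochastic gradient descent to a $\mu$-strongly convex function, with unbiased gradients of norm at most $G$ and steps $2/(\mu(t+1))$. The average of the first $N$ iterates, with weights proportional to $t$, has expected error at most $2G^2/(\mu(N+1))$.

## Appendix C. Technical Results

**Lemma C.1.** Let $\sqrt V$ be $H$-Lipschitz. Let independent random maps $\mathcal T_t$ satisfy $\mathbb EV(\mathcal T_t(Z))\le(1-\alpha)V(Z)$ for all $Z$. If an adapted sequence obeys $\|Z^{t+1}-\mathcal T_t(Z^t)\|\le\delta$, then
$$\sqrt{\mathbb EV(Z^t)}\le e^{-\alpha t/2}\sqrt{V(Z^0)}+2H\delta/\alpha.$$

*Proof.* Minkowski's inequality gives $\sqrt{\mathbb EV(Z^{t+1})}\le(1-\alpha/2)\sqrt{\mathbb EV(Z^t)}+H\delta$. Iterate. ∎

By Appendix A, this lemma applies to the functions $V$ of Lemmas B.1 and B.2.

The next lemma is a discrete version of the geometric-mean inequality behind Szegő's extremal theorem [25]. It explains the choice of the spectrum (6).

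**Lemma C.2.** Let $R$ be a polynomial of degree at most $q$ with $R(0)=1$. There is a set $\mathcal I\subseteq\{1,\dots,D\}$ with $|\mathcal I|\ge D/2$ and
$$\prod_{s\in\mathcal I}|R(\lambda_s)|\ge8^{-|\mathcal I|}.$$

*Proof.* Define
$$G(z)=\big[(1+\rho z)(z+\rho)\big]^q\,R\left(\frac{(1-\rho^2)^2z}{8(1+\rho z)(z+\rho)}\right).$$
This is a polynomial of degree at most $2q$. It satisfies $G(0)=\rho^q\ge1/4$ and
$$|R(\lambda_s)|=|G(\zeta_s)|/|1+\rho\zeta_s|^{2q}.$$

Write $G(z)=G(0)\prod_{t=1}^{2q}(1-\alpha_tz)$. If $|\alpha_t|>1$, replacing $\alpha_t$ by $1/\bar\alpha_t$ only decreases the modulus of its factor on the unit circle. For a lower bound we may therefore assume $|\alpha_t|\le1$.

For each $t$, choose $s(t)$ so that $w=\alpha_t\zeta_{s(t)}$ has argument $\varphi\in[-\pi/D,\pi/D]$. Then
$$\prod_{s\ne s(t)}|1-\alpha_t\zeta_s|=|1+w+\dots+w^{D-1}|\ge\sin\frac\pi{2D}\ge\frac1D.$$
To see the first inequality, rotate the sum through the angle $-(D-1)\varphi/2$. Every term then has nonnegative real part, and the first has real part at least $\sin(\pi/(2D))$.

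Let $\mathcal I$ consist of all indices other than the $s(t)$, so that $|\mathcal I|\ge D-2q$. Each factor $|1-\alpha_t\zeta_s|$ is at most $2$. Hence
$$\prod_{s\in\mathcal I}|1-\alpha_t\zeta_s|\ge D^{-1}4^{-q}.$$
Also $\prod_s|1+\rho\zeta_s|=|1-(-\rho)^D|\le2$, and each of these factors is at least $1/q$. Their product over $\mathcal I$ is thus at most $2q^{2q}$. Altogether,
$$\prod_{s\in\mathcal I}|R(\lambda_s)|\ge4^{-|\mathcal I|}\big(2D(2q)^{2q}\big)^{-2q}.$$
The last factor is $e^{-O(K\ln K)}$, since $q\le\sqrt K$. It exceeds $2^{-|\mathcal I|}$ because $D\ge K^2$. ∎

## Appendix D. Missing Proofs from Section 4

### D.1 Proof of Theorem 4.2

**Inner loops.** The maximization in (3) and the functions $\phi_i$ have condition number at most
$$\kappa'=\frac{1+\eta+\gamma}{\eta+\gamma}=O(K/k^2).$$
Suppose that $\|x\|,\|w_i\|\le K^{O(1)}$. Since $\|\nabla f_i^*(0)\|\le6$, strong concavity bounds the maximizer by $K^{O(1)}$. Lemmas B.1 and C.1 then give $\nabla\phi_i(x;w_i)$ to any prescribed inverse-polynomial accuracy in $O(\sqrt{\kappa'}\ln K)$ calls. A grid of mesh $K^{-O(1)}n^{-1/2}$ suffices, so this takes $O(n\ln K)$ bits.

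Strong convexity similarly gives $\|x(\mathbf w)\|\le K^{O(1)}$. Run `L-Katyusha` from zero with these gradients and with rounded iterates, accumulating each full gradient one summand at a time. The error in one step can be made any prescribed inverse power of $K$.

Now apply Lemmas B.2 and C.1, Markov's inequality and a union bound over the steps. With probability at least $1-K^{-2}$, all iterates have norm $K^{O(1)}$, and after $O((m+\sqrt{m\kappa'})\ln K)$ steps we have $x(\mathbf w)$ to any prescribed inverse-polynomial accuracy. We abort if the norm bound is exceeded.

Since $m\le K/k^2$, one execution of steps 2 and 3 uses
$$O(k^{-2}\sqrt m\,K\ln^2K)\tag{D.1}$$
calls in expectation and $O(n\ln K)$ working bits. When $k<2$ we have $\gamma=0$ and $\phi_i=f_i$, so this already produces the required point.

**Outer loop.** Let $k\ge2$. All inner runs succeed with probability $1-O(1/K)$. On this event, choose the inner accuracy high enough that Lemma 4.1 gives $\|\mathbf y^+-\Pi(\mathbf w)\|_m\le k^{-C}$.

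The outer loop is then the iteration of Lemma B.1 for $E$, with error $O(k^{1-C})$ per step. Here $\sqrt V$ is $1$-Lipschitz, and initially $V\le9$ because $\|\mathbf y^*\|_m\le3$. Lemma C.1, applied pathwise, gives
$$\sqrt{V_t}\le3e^{-t/(2\vartheta)}+O(k^{2-C}).$$
Both $\|\mathbf y-\mathbf y^*\|_m$ and $\|\mathbf z-\mathbf y^*\|_m$ are at most $\vartheta\sqrt{2V_t}$. For large $C$, all stored arrays therefore have norm $O(k)$. By induction this justifies the bound on $w_i$ assumed above. By the coding fact, the arrays occupy $O(mn\ln k)$ bits.

At termination, $\|\mathbf y-\mathbf y^*\|_m\le k^{-2}$. Lemma 4.1 gives $F(x(\mathbf y))-F^*\le\eta/2$, and the approximate output has error at most $\eta$.

Multiplying (D.1) by $O(k\ln k)$ bounds the expected number of calls. In both cases, aborting at ten times the bound on the expectation adds at most $1/10$ to the failure probability. ∎

## Appendix E. Missing Proofs from Section 5

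We repeatedly use the following observation.

**(∗)** If $\hat f\le f$, a point $z$ minimizes $\hat f-\langle y,\cdot\rangle$, and $\hat f(z)=f(z)$, then $z$ also minimizes $f-\langle y,\cdot\rangle$, with the same value.

In particular, suppose that $(i,y)$ does not open lock $i$. Keeping only the second branch of the maximum in (7) gives a minorant of $f_i$ that is separable in $u$ and $x$. After subtracting $\langle y,\cdot\rangle$, its minimizer has $u=u_i(y)$. There $B_i(u)\ge W$, so the second branch attains the maximum by (4). Hence *a query that does not open the lock is answered by the second branch alone*.

### E.1 Proof of Lemma 5.2

Each $g_{i,p}$ and each $\Omega_p$ becomes convex after adding $12aT\tau\|x\|$. The first term of (7) supplies $P$ such corrections, so $h_i$ is convex.

Index $i$ owns at most $6J$ links. Their left endpoints are distinct, and so are their right endpoints. Every partial sum of the $g_{i,p}$ therefore has Lipschitz constant at most $2a\sqrt{6J}+12aJ\tau\le2$. Each $\Omega_p$ is $3$-Lipschitz, and the first two terms of (7) are $1$-Lipschitz. The dependence on $u$ is $3/2$-Lipschitz. The total is less than $10$.

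Let $x^\circ$ equal $\bar x$ at all site positions and zero elsewhere. Then $g_i(x^\circ)=0$ and $\tilde g_i(x^\circ)\le W$, so the maximum in (7) vanishes at $(0,x^\circ)$. Moreover,
$$12aJ\tau\|x^\circ\|\le a\bar x/4,\qquad\tfrac12\|x^\circ\|^2=\frac r{2m}a\bar x.$$
Consequently,
$$F(0,x^\circ)\le-\frac r{4m}a\bar x\le-\frac1{4608\,rP^2T^3}<-\frac{100}K.$$

For the last claim, note that $\sum_{i\le r}\langle b_i,u\rangle+(m-r)\|u\|\ge0$. Telescoping along the chains gives
$$\sum_{i\le r}g_i(x)\ge a\sum_c\big(x_{c,0}-x_{c,J}-2J\tau\|x\|\big).$$
Hence $\sum_ih_i(u,x)\ge a\sum_c(10J\tau\|x\|-x_{c,J})$, which is nonnegative under the stated condition. ∎

### E.2 Proof of Lemma 5.3

**A simulated oracle.** We maintain a set of *known* sites. For a known site, its position and the owner of its incoming link are revealed. At the start of phase $p$, all sites with $j\le(p-1)T$ become known.

Let $U$ be the set of locks opened in the current phase, including by the current query. Before answering, extend the known part of each chain through layer $p$ for as long as the next link has its owner in $U$.

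Answer the query using $\hat f_i$, obtained from $f_i$ by deleting all links with an unknown endpoint and all unknown sites in the functions $\Omega_{p'}$. An empty maximum counts as zero. Stop the simulation after $P$ phases, or if the revealed owners violate balance. Then $\hat f_i$ is convex, $\hat f_i\le f_i$, and the truncated functions also satisfy (4).

**Three bad events.**

(a) *The chains are unbalanced.* For one index and one layer, this has probability at most $\binom{rT}{6T}r^{-6T}\le(e/6)^{6T}\le2^{-T}$. The total is at most $rP2^{-T}\le0.01$.

(b) *Some site $(c,pT)$ becomes known during phase $p$.* Fix $c$ and $p$. Let $\mathcal A_t$ be the event that the first $t$ links of chain $c$ in layer $p$ are revealed during that phase.

Condition on everything except the owner of the $t$-th link. Consider the run in which this owner is always declared to lie outside $U$. Let $U^\circ$ be its final set $U$ in phase $p$, or the empty set if that phase is not reached. Within the phase, the actual simulation agrees with this run until the link is revealed.

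Thus $\mathcal A_{t-1}$ is determined by the conditioning, and $\mathcal A_t$ also requires the owner to lie in $U^\circ$. Since $|U^\circ|\le r/2$, we get $\mathbb P(\mathcal A_t)\le\frac12\mathbb P(\mathcal A_{t-1})$. The total probability is again at most $rP2^{-T}\le0.01$.

(c) *In a simulated answer or in the output, an unknown site has $|x_{c,j}|>\tau\|x\|$.* Given the history, the vector $x$ is fixed and every unknown position is uniform in its block. At most $\tau^{-2}=K^4$ coordinates exceed the threshold. The total probability is at most $(K^2+1)\cdot K\cdot K^4/K^8\le0.01$.

**The simulation is exact.** Suppose that none of these events occurs. Let $(u,x)$ be a simulated answer to a query with $i\le r$ in phase $p$. At this point, deleting the unknown sites changes no $\Omega_{p'}$, and every link with two unknown endpoints contributes zero.

All sites with $j\ge pT$ are unknown, so $g_{i,p'}(x)=\Omega_{p'}(x)=0$ for $p'>p$. By (4), the terms with $p'>p$ in the maximum defining $\tilde g_i(x)$ are at most the term with index $p$. The terms with $p'\le p$ contain only known links. Hence truncation does not change $\tilde g_i(x)$.

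If the query does not open lock $i$, then $u=u_i(y)$, and the second branch attains the maximum in both $\hat f_i$ and $f_i$. If it opens the lock, then $i\in U$. In that case $i$ owns no link from a known site to an unknown one, so truncation does not change $g_i(x)$ either.

In both cases $\hat f_i(u,x)=f_i(u,x)$. By (∗) and induction, the real and simulated runs coincide. If fewer than $P$ phases are completed, all sites $(c,J)$ are unknown when the output is produced. Lemma 5.2 then gives $F\ge0$ at the output. ∎

### E.3 Proof of Lemma 5.4

The first step is a version of the reduction to block Krylov spaces of Chewi et al. [17]; see [18] for matrix–vector lower bounds for linear systems. Lemma C.2 then supplies the exponentially small probability.

**Coupling.** For each lock, prepare independent standard Gaussian vectors $\xi_1,\dots,\xi_{q-1}\in\mathbb R^d$. We reveal its matrix $O$ gradually and drop the lock index.

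First reveal $Ab=O^\top\Lambda\bar b$. At the $t$-th query to this function, reveal $Oy^u$ and then $Ay^u=O^\top\Lambda Oy^u$. Let $Y$ be the revealed image space before the query. The new direction needed for $Oy^u$, if any, is uniform in $Y^\perp$. We realize it as the normalized projection of $\xi_t$ onto $Y^\perp$. Products with $O^\top$ are sampled using fresh randomness.

By Lemma 5.1 and rotation invariance, the revealed data determine $u_i(y)$, $\langle b,u_i(y)\rangle$ and $B(u_i(y))$. They therefore determine whether the lock opens and, if it does not, the whole answer. At the first opening, or after $q-1$ queries, sample the rest of $O$ from its conditional law. By Appendix A, this procedure reproduces the law of the real run.

By induction, after $t\le q-1$ queries the revealed image space is contained in
$$\Big\{R_0(\Lambda)\bar b+\sum_{j\le t}R_j(\Lambda)\xi_j:\ R_j\text{ polynomials},\ R_0(0)=0,\ \deg R_0\le t+1\Big\}.$$
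The vector $v$ of Lemma 5.1 is a linear combination of $Ab$, $y^u$ and $Ay^u$. Hence
$$O(b-v)=R(\Lambda)\bar b-\sum_{j<q}R_j(\Lambda)\xi_j,\qquad R(0)=1,\quad\deg R\le q.\tag{E.1}$$

**One lock.** In the $s$-th block of $d_0$ coordinates, let $\beta_s/D$ be the squared distance from the block of $\bar b$ to the span of the blocks of $\xi_1,\dots,\xi_{q-1}$. The variables $\beta_s\in[0,1]$ are independent, with law $\mathrm{Beta}\big(\frac{d_0-q+1}2,\frac{q-1}2\big)$. Since $q\le d_0/8$,
$$\mathbb E\,\beta_s^{-d_0/4}=\prod_{j=1}^{d_0/4}\Big(1+\frac{q-1}{d_0-q+1-2j}\Big)\le e^q.$$
By Markov's inequality, the event $\mathcal Z=\{\prod_s\beta_s<e^{-\Gamma D}\}$ satisfies
$$\mathbb P(\mathcal Z)\le e^{-\Gamma d/4+Dq}\le e^{-\Gamma d/8}.$$

Suppose that $\mathcal Z$ does not occur. Apply Lemma C.2 to the polynomial $R$ in (E.1). The resulting set satisfies $\prod_{s\in\mathcal I}\beta_s\ge e^{-\Gamma D}\ge e^{-2\Gamma|\mathcal I|}$. Since $\Lambda$ is scalar on each block, (E.1), (6) and the inequality of arithmetic and geometric means give
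$$\|v-b\|_A^2\ge\frac1{8q^2D}\sum_{s\in\mathcal I}R(\lambda_s)^2\beta_s\ge\frac{|\mathcal I|}{8q^2D}\cdot\frac{e^{-2\Gamma}}{64}\ge\frac{e^{-2\Gamma}}{1024q^2}\ge2W.$$
The last step uses (5). By Lemma 5.1, the query does not open the lock. Thus an early opening implies $\mathcal Z$.

**All locks.** The events $\mathcal Z$ for different locks depend on disjoint families of Gaussian vectors. They are therefore independent, however the algorithm interleaves its queries. At least $r/4$ of them occur with probability at most $2^re^{-\Gamma dr/32}$. Since $d\ge n/3$ and $r\ge m/4$, this is at most $2^re^{-\Gamma mn/384}$. ∎
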